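# Horizon-Free Global Guarantees for Sequential KL-Penalized Fine-Tuning of Tabular Shared-Context Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of language models that take turns on a shared context can be fine-tuned one agent at a time under a KL trust region. The certificates for this procedure bound the gain of one update or stage, but not the quality of the final team. We bound the final quality for unrestricted (tabular) policies, rewards in $[0,1]$, and a fixed KL penalty of logarithmic size. With exact advantages, $O((D/\varepsilon)\log(2nD/\varepsilon))$ stages bring the return of an $n$-agent team to within $\varepsilon$ of the best team at episode-level KL divergence at most $D\ge1$ from the initial one. This count does not depend on the horizon or the number of messages available. It holds for every update order, with or without resampling, and for both orientations of the penalty. It also tolerates uniformly small advantage errors. For a single agent and such a penalty, it removes the additive horizon term from the standard natural policy gradient bound. For binary rewards, exact advantages and no outside randomness beyond the prompt, $O(\log(2n)\log(2/(p\varepsilon)))$ stages raise the success probability from $p$ to $1-\varepsilon$. In contrast, a fixed per-decision KL radius can require $\Omega(H/\log H)$ stages at horizon $H$.

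## 1. Introduction

In a shared-context team, several language models write in turn into one transcript. TeamTR (Xie et al., 2026a) trains such a team in stages. Each stage updates the agents one at a time, limits the KL divergence of each update, and collects fresh rollouts between updates. Its theory gives a lower bound on the gain of each stage. Its motivation, however, is the quality of the final team, which often falls short of best-of-$N$ sampling from a single model. A bound on each gain does not say where training ends or how long it takes.

Existing tools leave this question open for long interactions. Sequential trust-region methods for general cooperative games are guaranteed only to approach a Nash equilibrium. For a single agent with rewards in $[0,1]$, the standard analysis of natural policy gradient (Agarwal et al., 2021) gives a gap of $(\beta D+H)/K$ after $K$ steps. Here $\beta$ is the KL penalty, $D$ is the divergence of the comparator from the initial policy, and $H$ is the horizon. In fine-tuning, $D$ is often far smaller than $H$. For example, best-of-$N$ sampling has $D\le\log N$ however long the transcript is. Sequential training adds a further difficulty: different agents are trained on different value functions, so the usual telescoping argument incurs an error at every handoff.

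We show that these errors do not accumulate with the horizon. Suppose that policies are unrestricted, advantages are exact, and $1000\log(1+nK)\le\beta\le K/2$. Then after $K$ stages in any order, the return $J_K$ satisfies

$$
J_K\;\ge\;\max_\pi\Big\{J(\pi)-\frac{2\beta}{K}\,\mathrm{KL}(\pi\Vert\pi_0)\Big\}-\frac3K .
$$

The maximum is over all teams, including those that require every agent to change in a coordinated way. Our contributions are as follows.

- We prove this guarantee for arbitrary routers and stochastic tools, with an explicit term for advantage errors (Sec. 3).
- We derive horizon-free stage counts. When the prompt is the only outside randomness, these include matching best-of-$N$ sampling from the initial team, and geometric convergence for binary rewards (Sec. 4).
- We show that the rate $\beta D/K$ is tight for these updates, and that a weak penalty or a per-decision radius brings the horizon back (Sec. 5).

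## 2. Related Work

**Sequential updates in multi-agent RL.** HATRPO (Kuba et al., 2022) proves monotonic improvement and convergence to Nash equilibria, and A2PO (Wang et al., 2023) gives per-agent improvement bounds. SAT (Xie et al., 2026b) and TeamTR give improvement certificates for LLM teams. Zhao et al. (2023) obtain global optimality when agents condition on their predecessors' actions, at a rate polynomial in horizon and team size. SeeUPO (Hu et al., 2026) and RTPO (Li et al., 2026) obtain optimality guarantees by updating turns in reverse order. We allow every order, and an agent may speak any number of times.

**Global convergence of policy optimization.** The KL potential we start from is that of Even-Dar et al. (2009) and Agarwal et al. (2021), combined with the performance difference identity of Kakade and Langford (2002). Later rates for policy mirror descent (Xiao, 2022) and its randomized block version (Lan et al., 2023) also depend polynomially on the effective horizon.

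**KL-regularized control.** Our comparator is the usual soft-optimal policy (Ziebart, 2010; Neu et al., 2017). No horizon term arises if each step solves the full KL-regularized control problem. None arises in the continuous-time limit either, which follows the path of regularized optima (Müller and Cayci, 2024). Both are joint updates of the whole policy. To our knowledge, a comparable bound was not known for discrete steps driven by ordinary advantages, even for one agent.

## 3. Theoretical Framework

### 3.1 Shared-context team as a decision tree

Contexts $h$ are the nodes of a finitely branching tree with root $\varnothing$. We write $hx$ for the child reached by action $x$, which may be a token or a whole message. Each internal node either belongs to one of $n$ agents or is a chance node with a fixed law of full support. Chance nodes model prompts, tools, routers and frozen teammates. Each leaf has a reward $R\in[0,1]$.

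A *team* $\pi$ assigns a distribution $\pi(h)$ to every internal node. It is arbitrary at agent nodes and equals the fixed law at chance nodes. We assume that the expected episode length is finite under every team. This covers the discounted model of TeamTR with finite message sets: after each message, stop with probability $1-\gamma$ and pay that message's reward, rescaled to $[0,1]$.

Let $V^\pi(h)$ be the expected reward from $h$, and let $J(\pi)=V^\pi(\varnothing)$. Write $\mathbb S_\pi[u]=\mathbb E_\pi\sum_t u(h_t)$ for the expected sum of $u$ over the internal nodes of an episode. The episode-level divergence is

$$
\mathrm{KL}(\pi\Vert\pi')=\mathbb S_\pi\big[\mathrm{KL}(\pi(h)\Vert\pi'(h))\big].
$$

Let $u(h\cdot)$ be the vector of values of $u$ on the children of $h$. For bounded $u$, telescoping gives

$$
\mathbb S_\pi\big[\langle\pi(h),u(h\cdot)\rangle-u(h)\big]=\mathbb E_\pi\, u(\text{leaf})-u(\varnothing). \tag{1}
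$$

### 3.2 KL-penalized updates

In population form, without clipping or group normalization, the TeamTR objective is an occupancy-weighted sum of advantages minus $\beta$ times behavior-to-updated KL divergences. For unrestricted policies it separates over contexts. At a context with current distribution $p$ and action values $Q$, its maximizer is

$$
p'=\arg\max_{r}\ \langle r,Q\rangle-\beta\,\mathrm{KL}(p\Vert r). \tag{R1}
$$

We also treat the opposite orientation, which is natural policy gradient with step size $1/\beta$:

$$
p'=\arg\max_{r}\ \langle r,Q\rangle-\beta\,\mathrm{KL}(r\Vert p). \tag{R2}
$$

**Lemma 3.1 (Update at one context).** Let $p$ have full support, let $Q$ take values in $[0,1]$, and let $p'$ follow either rule. Put $\bar Q=\langle p',Q\rangle$ and $g=\langle p'-p,Q\rangle$. Then $p'$ has full support, $g\ge2\beta\,\mathrm{TV}(p,p')^2$, and for every $x$,

$$
\beta\log\frac{p'_x}{p_x}\ge Q_x-\bar Q,\qquad \beta(p'_x-p_x)\le p'_x\,(Q_x-\bar Q+g). \tag{2}
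$$

If $\beta\ge2$, then also $p/2\le p'\le2p$ and $\mathrm{KL}(p\Vert p')\le2\,\mathrm{Var}_p(Q)/\beta^2$.

### 3.3 Stages, resampling and estimation error

Training starts from a team $\pi_0$ of full support. A *stage* splits the agents into an ordered list of nonempty blocks and updates one block after another, using the values of the current team. Singleton blocks give TeamTR's schedule, which resamples after every agent. A single block gives training on cached stage-start values. Blocks and their order may change arbitrarily between stages.

Number the updates $s=1,\dots,T$, where $T\le nK$. Let $\pi_s$ be the team after update $s$, and let $V_s=V^{\pi_s}$. Stage $k$ ends with update $T_k$. Put $T_0=0$ and $J_k=J(\pi_{T_k})$.

At every context $h$ of its block, update $s$ applies (R1) or (R2) to an estimate $Q$ of $V_{s-1}(h\cdot)$ with entries in $[0,1]$. Let $g_s(h)$ be the gain $g$ of Lemma 3.1. Let $\nu_s(h)$ be the largest minus the smallest entry of $Q-V_{s-1}(h\cdot)$. Both are zero outside the block. Define

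$$
\zeta_s^2=\sup_{\text{episodes}}\sum_t\nu_s(h_t)^2,\qquad \zeta^2=\frac1K\sum_{s=1}^T\zeta_s^2,\qquad b_s=\frac{\zeta_s^2}{4\beta},
$$

and assume that these are finite. *Exact values* means $Q=V_{s-1}(h\cdot)$, so that $\zeta=0$.

**Lemma 3.2 (Improvement at every context).** Put

$$
f_s(h)=V_s(h)-V_{s-1}(h)+b_s-\frac1{4\beta}\sum_{h'\prec h}\nu_s(h')^2,
$$

where the sum is over the strict ancestors of $h$. Then $f_s\ge0$, and at every internal node

$$
f_s(h)-\langle\pi_s(h),f_s(h\cdot)\rangle\ge g_s(h)/2. \tag{3}
$$

With exact values and $\beta\ge2$, we have $V_s\ge V_{s-1}$ everywhere and $\mathrm{KL}(\pi_{s-1}\Vert\pi_s)\le1/(2\beta^2)$.

With exact values, a fixed penalty therefore enforces a trust region on the whole episode.

### 3.4 Occupancy shift and the global guarantee

A global guarantee has to evaluate each improvement under the occupancy of a comparator $q$. The usual occupancy-shift bound multiplies a divergence by the supremum of the function being evaluated. The next lemma instead weights the divergence at each context by the local size of the function.

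**Lemma 3.3 (Weighted occupancy shift).** Let $p,q$ be teams. Let $f$ take values in $[0,2]$ and satisfy $f(h)\ge\langle p(h),f(h\cdot)\rangle$ at all internal nodes. Put

$$
e(h)=\sum_x|q_x(h)-p_x(h)|\;\big|f(hx)-\langle p(h),f(h\cdot)\rangle\big| .
$$

For any $a>0$, with $L=\log(1+2/a)$,

$$
\mathbb S_q[e]\le f(\varnothing)+(8L+2)\,\mathbb S_q\Big[\sum_x\big(\sqrt{q_x(h)}-\sqrt{p_x(h)}\big)^2\big(f(h)+f(hx)+2a\big)\Big].
$$

**Theorem 3.4 (Horizon-free global guarantee).** In the setting of Secs. 3.1–3.3, run $K$ stages with a fixed penalty satisfying

$$
1000\log(1+nK)\le\beta\le K/2 .
$$

Then for every team $\pi$,

$$
J(\pi)-J_K\;\le\;\frac{2\beta\,\mathrm{KL}(\pi\Vert\pi_0)+3(J_K-J_0)}{K}+\frac{10K\zeta^2}{\beta}.
$$

The proof has three steps. First, the divergence from the comparator falls in each stage by the current gap over $\beta$, up to errors caused by values changing within the stage. Second, Lemma 3.3 bounds these errors by a sum of local divergence times local improvement.

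The third step is the main difficulty. With exact values, a context improves by at most $1$ over the whole run. But divergence can move between contexts during training, and so could be charged many times. We rule this out with a second potential, which weights the divergence on each edge by the values at its two ends. Its increments telescope along the episode into a difference of squares with a favorable sign. The lemmas are proved in Appendix A and the theorem in Appendix B.

## 4. Algorithm

**Algorithm 1 (Stage-wise fine-tuning with a fixed penalty).** The inputs are a full-support team $\pi_0$, a budget $D\ge1$ and an accuracy $\varepsilon\in(0,1]$.

1. Set $\beta=2\cdot10^4\log(2nD/\varepsilon)$ and $K=\lceil4\beta D/\varepsilon\rceil$.
2. In each of $K$ stages, choose any ordered partition of the agents.
3. For each block in turn, evaluate the current team and apply (R1) or (R2) at the block's contexts.

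**Corollary 4.1 (Stage complexity).** If $\zeta^2\le\varepsilon^2/(200D)$, Algorithm 1 returns a team with $J_K\ge J(\pi)-\varepsilon$ for every $\pi$ with $\mathrm{KL}(\pi\Vert\pi_0)\le D$.

Call a problem *text-only* if its only chance node is the root, which draws the prompt.

**Corollary 4.2 (Matching best-of-$N$).** Consider a text-only problem with exact values, and let $N\ge3$. Algorithm 1 with $D=\log N$ uses

$$
O\Big(\frac{\log N}{\varepsilon}\,\log\frac{2n\log N}{\varepsilon}\Big)
$$

stages. One rollout of the resulting team has expected reward at least that of the best of $N$ rollouts of $\pi_0$ on the same prompt, minus $\varepsilon$.

For binary rewards, one penalty works for runs of any length.

**Corollary 4.3 (Verifiable rewards).** Consider a text-only problem with $R\in\{0,1\}$, exact values, and any fixed $\beta\ge2\cdot10^4\log(2n)$. On each prompt with initial success probability $p\in(0,1)$, every $\lceil2\beta\rceil$ consecutive stages multiply the odds of success by at least $7/6$. The success probability thus reaches $1-\varepsilon$ within $O(\beta\log(2/(p\varepsilon)))$ stages, in any order.

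The proofs are in Appendix C.

## 5. Hard Instances

The examples in this section use exact values. The two propositions need only one agent and are proved in Appendix D.

### 5.1 Tightness of the rate

**Proposition 5.1.** Let $\beta\ge2$, $D\ge2$ and $K\ge\beta D/4$. There is a problem and a team $\pi$ with $\mathrm{KL}(\pi\Vert\pi_0)=D$ such that either rule gives $J(\pi)-J_K\ge\beta D/(8K)$.

### 5.2 Weak penalties and per-decision radii

The two methods below also improve the value at every context in every update. That property alone does not give a horizon-free rate.

**Proposition 5.2.** Consider either of the following methods:

- (a) rule (R1) with a fixed $\beta\in(0,1)$;
- (b) exact maximization of the occupancy-weighted advantage, subject to $\mathrm{KL}(\pi_{s-1}\Vert\pi_s)\le\delta\,\mathbb S_{\pi_{s-1}}[1]$ for a fixed per-decision radius $\delta>0$.

There is $\kappa>0$, depending only on $\beta$ or $\delta$, with the following property. For every $H\ge1$, some problem with at most $H+1$ decisions per episode has a team $\pi$ with $J(\pi)=1$ and $\mathrm{KL}(\pi\Vert\pi_0)\le1+\log(1/\kappa)$, while

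$$
J_k\le1-\kappa\qquad\text{for all } k\le H\big/\lceil\kappa^{-1}\log(H/\kappa)\rceil .
$$

### 5.3 Simultaneous moves

The shared context is essential, as a standard coordination game shows. Two agents each choose a bit without seeing the other's choice. The reward is $1$ for $(1,1)$, $1/2$ for $(0,0)$, and $0$ otherwise. If each starts with probability $1/4$ on bit $1$, then bit $0$ has the higher value for both, and every update reinforces this. The return never exceeds $1/2$, although the optimal team is at divergence $\log16$.

## 6. Conclusion and Limitations

With a logarithmic KL penalty, sequential fine-tuning of a tabular shared-context team competes with the best KL-regularized team. The horizon enters only through the comparator's divergence, and the team size enters the number of stages only through a logarithm. In this model, cached and resampled values enjoy the same guarantee.

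**Limitations:** We bound stages, not rollouts. Policies are unrestricted, and estimation errors must be small along every episode, including unlikely ones. Clipping, group normalization and adaptive penalties are not covered, so the results neither confirm nor contradict the empirical benefit of resampling in TeamTR. The constants are large and not optimized. Proposition 5.2 shows that (R1) needs some lower bound on $\beta$, but we do not know whether that bound must grow with $n$ or $K$.

## References

- Agarwal, A., Kakade, S., Lee, J., Mahajan, G. On the theory of policy gradient methods: optimality, approximation, and distribution shift. JMLR, 2021.
- Even-Dar, E., Kakade, S., Mansour, Y. Online Markov decision processes. Mathematics of Operations Research, 2009.
- Hu, T., Fu, Q., Chen, Y., Liu, Z., Ding, B. SeeUPO: sequence-level agentic-RL with convergence guarantees. arXiv:2602.06554, 2026.
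- Kakade, S., Langford, J. Approximately optimal approximate reinforcement learning. ICML, 2002.
- Kuba, J., et al. Trust region policy optimisation in multi-agent reinforcement learning. ICLR, 2022.
- Lan, G., Li, Y., Zhao, T. Block policy mirror descent. SIAM Journal on Optimization, 2023.
- Li, Y., Cao, Z., Qiao, J., Hu, S. RTPO: reverse-turn policy optimization for stabilizing agentic RL training. arXiv:2608.18682, 2026.
- Müller, J., Cayci, S. Essentially sharp estimates on the entropy regularization error in discrete discounted Markov decision processes. arXiv preprint, 2024.
- Neu, G., Jonsson, A., Gómez, V. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- Wang, X., et al. Order matters: agent-by-agent policy optimization. ICLR, 2023.
- Xiao, L. On the convergence rates of policy gradient methods. JMLR, 2022.
- Xie, Y., et al. TeamTR: trust-region fine-tuning for multi-agent LLM coordination. arXiv:2605.15207, 2026a.
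- Xie, Y., Xu, Y., Fan, Y., Liu, B. SAT: sequential agent tuning for coordinator free plug and play multi-LLM training with monotonic improvement guarantees. arXiv:2605.05216, 2026b.
- Zhao, Y., Yang, Z., Wang, Z., Lee, J. Local optimization achieves global optimality in multi-agent reinforcement learning. ICML, 2023.
- Ziebart, B. Modeling purposeful adaptive behavior with the principle of maximum causal entropy. PhD thesis, Carnegie Mellon University, 2010.

## Appendix

### Notation

We drop the argument $h$ from distributions when the context is fixed. For $u,v>0$, put $d(u,v)=u\log(u/v)-u+v$, so that $\mathrm{KL}(q\Vert p)=\sum_xd(q_x,p_x)$. With $\chi=(\sqrt u-\sqrt v)^2$,

$$
\chi\le d(u,v),\qquad |u-v|=2\sqrt{\chi\min(u,v)}+\chi. \tag{4}
$$

The inequality follows from $\log(u/v)\ge2(1-\sqrt{v/u})$. The identity follows from $|u-v|=\sqrt\chi\,(\sqrt u+\sqrt v)$.

## A. Single Updates and Occupancy Shift

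### A.1 Proof of Lemma 3.1

Comparing $p'$ with $p$ in the objective shows that $g$ is at least $\beta$ times the divergence used by the rule. Pinsker's inequality gives $g\ge2\beta\,\mathrm{TV}(p,p')^2$.

For (R1), the objective is strictly concave and tends to $-\infty$ at the boundary of the simplex. So $p'$ is interior, and $Q_x+\beta p_x/p'_x$ is constant in $x$. Averaging under $p'$ identifies the constant as $\bar Q+\beta$. Hence

$$
\beta(p'_x-p_x)=p'_x(Q_x-\bar Q). \tag{5}
$$

Both parts of (2) follow, using $\log y\ge1-1/y$ and $g\ge0$.

For (R2), we have $p'\propto p\,e^{Q/\beta}$, so

$$
\beta\log(p'_x/p_x)=Q_x-\bar Q+\beta\,\mathrm{KL}(p'\Vert p).
$$

The last term lies in $[0,g]$. Together with $p'_x-p_x\le p'_x\log(p'_x/p_x)$, this gives (2).

Now let $\beta\ge2$. Both formulas give $p/2\le p'\le2p$. Averaging the first part of (2) under $p$ gives $\beta\,\mathrm{KL}(p\Vert p')\le g$, so it remains to show that $g\le2\,\mathrm{Var}_p(Q)/\beta$. Any distribution $r\le2p$ has $\mathrm{Var}_r(Q)\le2\,\mathrm{Var}_p(Q)$. For (R1), identity (5) gives $g=\mathrm{Var}_{p'}(Q)/\beta$. For (R2), $g=\int_0^{1/\beta}\mathrm{Var}_{p_t}(Q)\,dt$, where $p_t\propto p\,e^{tQ}$ satisfies $p_t\le2p$. ∎

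### A.2 Proof of Lemma 3.2

The Bellman equations for $V_s$ and $V_{s-1}$ give

$$
f_s(h)-\langle\pi_s,f_s(h\cdot)\rangle=\langle\pi_s-\pi_{s-1},V_{s-1}(h\cdot)\rangle+\frac{\nu_s(h)^2}{4\beta}.
$$

This vanishes outside the updated block. Inside it, let $\theta=\mathrm{TV}(\pi_{s-1}(h),\pi_s(h))$. By Lemma 3.1, the right side is at least

$$
g_s-\nu_s\theta+\frac{\nu_s^2}{4\beta}\;\ge\; g_s-\beta\theta^2\;\ge\; g_s/2 .
$$

This proves (3). The function $f_s$ is bounded and is nonnegative at the leaves. Applying (1) under $\pi_s$ to the subtree at $h$ gives $f_s(h)\ge0$.

With exact values, $f_s=V_s-V_{s-1}$. Also, (1) applied to $V_{s-1}^2$ under $\pi_{s-1}$ shows that the one-step variances of $V_{s-1}$ have expected sum $\mathrm{Var}(R)\le1/4$. The last bound of Lemma 3.1 then gives $\mathrm{KL}(\pi_{s-1}\Vert\pi_s)\le1/(2\beta^2)$. ∎

### A.3 Proof of Lemma 3.3

We use the standard device of controlling the fluctuations of a positive supermartingale through $y\log y$. On $[a,2+a]$, let

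$$
\psi(y)=y\log\frac{2+a}{y}+y .
$$

Then $0\le\psi'\le L$, and

$$
\psi(y)=\psi(\mu)+\psi'(\mu)(y-\mu)-d(y,\mu).
$$

At a node $h$, put $y_x=f(hx)+a$ and $\mu=\langle p,y\rangle\le f(h)+a$, and let

$$
v(h)=\sum_xq_x(\sqrt{y_x}-\sqrt\mu)^2 .
$$

Average the identity for $\psi$ under $q$, and note that $\langle q,y-\mu\rangle=\langle q-p,y-\mu\rangle\le e(h)$. By (4) and the monotonicity of $\psi$,

$$
v(h)\le\psi(f(h)+a)-\langle q,\psi(y)\rangle+L\,e(h).
$$

Summing with (1) gives

$$
\mathbb S_q[v]\le\psi(f(\varnothing)+a)-\psi(a)+L\,\mathbb S_q[e]\le L\,f(\varnothing)+L\,\mathbb S_q[e]. \tag{6}
$$

Next let $\chi_x=(\sqrt{q_x}-\sqrt{p_x})^2$. By (4), $|q_x-p_x|\le2\sqrt{q_x\chi_x}+\chi_x$. Moreover, $|y_x-\mu|$ is at most both $|\sqrt{y_x}-\sqrt\mu|\sqrt{2(y_x+\mu)}$ and $y_x+\mu$. The AM–GM inequality gives

$$
|q_x-p_x|\,|y_x-\mu|\le\frac{q_x(\sqrt{y_x}-\sqrt\mu)^2}{2L}+(4L+1)\,\chi_x\,(y_x+\mu).
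$$

Sum over $x$, apply $\mathbb S_q$, and insert (6):

$$
\mathbb S_q[e]\le\tfrac12f(\varnothing)+\tfrac12\mathbb S_q[e]+(4L+1)\,\mathbb S_q\Big[\sum_x\chi_x\big(f(h)+f(hx)+2a\big)\Big].
$$

Since $e$ is bounded, $\mathbb S_q[e]$ is finite, and we may rearrange. ∎

## B. Global Guarantee: Proof of Theorem 3.4

### B.1 The comparator

Let $\tau=2\beta/K\le1$. Let $U$ be a $[0,1]$-valued function that equals $R$ at the leaves and satisfies

$$
U(h)=\begin{cases}\langle\pi_0(h),U(h\cdot)\rangle&\text{at chance nodes,}\\[2pt] \tau\log\big\langle\pi_0(h),e^{U(h\cdot)/\tau}\big\rangle&\text{at agent nodes.}\end{cases}
$$

Such a function exists, as the increasing limit of iterating these equations from the value $0$ at internal nodes. Put $B_x=U(hx)-U(h)$, and define a team $q$ by $q_x=\pi_{0,x}\,e^{B_x/\tau}$ at agent nodes.

At an agent node, every distribution $r$ satisfies $\langle r,B\rangle\le\tau\,\mathrm{KL}(r\Vert\pi_0(h))$, with equality for $r=q(h)$. By (1), every team $\pi$ therefore satisfies

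$$
J(\pi)-\tau\,\mathrm{KL}(\pi\Vert\pi_0)\le U(\varnothing)=J(q)-\tau D,\qquad D:=\mathrm{KL}(q\Vert\pi_0). \tag{7}
$$

From now on $\mathbb S=\mathbb S_q$. Put

$$
d_s(h,x)=d(q_x,\pi_{s,x}),\qquad c_s(h)=\sum_xd_s(h,x),\qquad D_s=\mathbb S[c_s].
$$

By Lemma 3.1, $c_s\le1/\tau+K\log2$, so all sums below are finite.

At agent nodes we have

$$
\langle q,B\rangle\ge0,\qquad\langle q,B^2\rangle\le3\tau c_0(h). \tag{8}
$$

The first holds because $\langle q,B\rangle=\tau c_0(h)$. For the second, let $y=B_x/\tau$, so that $|y|\le1/\tau$ and $d_0(h,x)=q_x(y-1+e^{-y})$. We use

$$
y-1+e^{-y}\ge\frac{y^2}{2+|y|}.
$$

For $y\le0$ this follows from Taylor's theorem. For $y\ge0$ it says that $y-2+(2+y)e^{-y}\ge0$, and this function vanishes at $0$ and is nondecreasing. Hence $q_xB_x^2\le(2\tau^2+\tau)\,d_0\le3\tau d_0$, which gives (8).

### B.2 Reductions and the error term

Let $b=\sum_sb_s=K\zeta^2/(4\beta)$. By (7), it suffices to prove

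$$
U(\varnothing)-J_K\le\frac{3(J_K-J_0)}{K}+40b. \tag{9}
$$

Lemma 3.2 gives $J_K\ge J_k-b$ for all $0\le k\le K$. So (9) is immediate if $b>1/4$, or if some $J_k$ exceeds $U(\varnothing)$. We may therefore assume

$$
b\le1/4,\qquad J_k\le U(\varnothing)\le J(q)\quad\text{for all }k. \tag{10}
$$

In particular, $0\le f_s\le2$. Let $e_s$ be the function $e$ of Lemma 3.3 for $p=\pi_s$ and $f=f_s$, and put

$$
\Gamma=\sum_sf_s(\varnothing)=J_K-J_0+b\ge0 .
$$

Fix a stage $k$ and an agent node $h$. Let $\sigma$ be the update of stage $k$ whose block contains $h$. Let $p,p',Q,\bar Q$ be the quantities of Lemma 3.1 for that update, and put

$$
A_x=V_{T_k}(hx)-V_{T_k}(h),\qquad z=Q-V_{\sigma-1}(h\cdot).
$$

We have $\pi_s(h)=p'$ for $\sigma\le s\le T_k$, so $\langle p',A\rangle=0$. The vector $f_s(h\cdot)$ differs from $(V_s-V_{s-1})(h\cdot)$ by a constant. Hence

$$
Q_x-\bar Q=A_x-\xi_x,\qquad \xi_x=\sum_{s=\sigma}^{T_k}\big(f_s(hx)-\langle p',f_s(h\cdot)\rangle\big)-\big(z_x-\langle p',z\rangle\big). \tag{11}
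$$

Here $\langle p',\xi\rangle=0$. By the triangle and Pinsker inequalities,

$$
\sum_x|q_x-p'_x|\,|\xi_x|\;\le\; r_k(h):=\sum_{s\in\text{stage }k}e_s(h)+\nu_\sigma(h)\sqrt{2c_{T_k}(h)}. \tag{12}
$$

At chance nodes $d_s$, $e_s$ and $g_s$ vanish, and we set $r_k=0$. The total error is

$$
\mathcal E=\sum_{k=1}^K\mathbb S[r_k].
$$

### B.3 Step 1: the divergence potential

By (2), (11) and (12),

$$
\beta\big(c_{T_k}(h)-c_{T_{k-1}}(h)\big)\le-\langle q,A-\xi\rangle\le-\langle q,A\rangle+r_k(h).
$$

The outer inequality also holds at chance nodes, where all its terms vanish. By (1), $\mathbb S[\langle q,A\rangle]=J(q)-J_k$. Summing over stages, for every $k$,

$$
\beta D_{T_k}+\sum_{l=1}^k\big(J(q)-J_l\big)\le X,\qquad X:=\beta D+\mathcal E. \tag{13}
$$

By (10), this gives $D_{T_k}\le X/\beta$. Within a stage, each node carries either its stage-start or its stage-end distribution. Hence $D_s\le2X/\beta$ for every $s$.

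### B.4 Step 2: charging the error to local improvement

Define

$$
W_s(h)=1+U(h)-V_s(h)+\sum_{s'>s}b_{s'},\qquad \omega_s(h,x)=4W_s(h)-\big(V_s(hx)-V_s(h)\big).
$$

Then $W_s\ge0$. Expanding and using $b\le1/4$,

$$
\omega_s(h,x)=4+4U(h)+4\sum_{s'>s}b_{s'}-3V_s(h)-V_s(hx)\in[0,9].
$$

Let $\Delta_s=V_s-V_{s-1}+b_s$, so that $\Delta_s\ge f_s\ge0$. Then

$$
\omega_{s-1}-\omega_s=3\Delta_s(h)+\Delta_s(hx)\ge f_s(h)+f_s(hx),\qquad \omega_0-\omega_T\le4+4b\le5 . \tag{14}
$$

Put

$$
\mathcal C=\sum_{s=1}^T\mathbb S\Big[\sum_xd_s\,(\omega_{s-1}-\omega_s)\Big],
$$

which is a sum of nonnegative terms.

Apply Lemma 3.3 to each $f_s$ with $a=2/(nK)$. Then $L=\log(1+nK)$. The hypotheses force $K\ge2$, so $L\ge1$, $\beta\ge1000$ and $8L+2\le\beta/100$. Using (4), (14) and $T\le nK$,

$$
\sum_s\mathbb S[e_s]\le\Gamma+\frac\beta{100}\Big(\mathcal C+2a\sum_sD_s\Big)\le\Gamma+\frac{\beta\mathcal C+8X}{100}.
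$$

By Cauchy–Schwarz, the remaining part of $\mathcal E$ is at most

$$
\Big(\sum_s\zeta_s^2\Big)^{1/2}\Big(2\sum_kD_{T_k}\Big)^{1/2}\le\sqrt{8KbX}\le\frac X{10}+20Kb .
$$

Therefore

$$
\mathcal E\le\Gamma+0.01\,\beta\mathcal C+0.18\,X+20Kb. \tag{15}
$$

### B.5 Step 3: the value-weighted potential

On each edge $(h,x)$, summation by parts gives

$$
\sum_{s=1}^Td_s(\omega_{s-1}-\omega_s)=d_0\omega_0-d_T\omega_T+\sum_{s=1}^T(d_s-d_{s-1})\,\omega_{s-1}.
$$

In stage $k$, only the update $\sigma$ changes $d_s$ at $h$. Hence

$$
\beta\mathcal C\le9\beta D+\sum_k\mathbb S[Y_k],\qquad Y_k(h)=\beta\sum_x(d_\sigma-d_{\sigma-1})\,\omega_{\sigma-1}, \tag{16}
$$

with $Y_k=0$ at chance nodes. We now bound $Y_k$ at an agent node.

The two parts of (2) give

$$
\beta(d_\sigma-d_{\sigma-1})=-q_x\,\beta\log\frac{p'_x}{p_x}+\beta(p'_x-p_x)\le(p'_x-q_x)(Q_x-\bar Q)+p'_x\,g_\sigma .
$$

Multiply by $\omega_{\sigma-1}\in[0,9]$, sum over $x$, and use (11) and (12):

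$$
Y_k\le\sum_x(p'_x-q_x)A_x\,\omega_{\sigma-1}+9r_k+9g_\sigma. \tag{17}
$$

Write $W=W_{T_k}$ and $F_x=\omega_{\sigma-1}-\omega_{T_k}\in[0,5]$. Then

$$
\omega_{\sigma-1}=4W(h)-A_x+F_x .
$$

*The contribution of $F$.* Let $\chi_x=(\sqrt{q_x}-\sqrt{p'_x})^2$. By (4), AM–GM and $|A_x|\le1$,

$$
|p'_x-q_x|\,|A_x|\,F_x\le p'_xA_x^2+\chi_xF_x^2+\chi_xF_x\le p'_xA_x^2+6\,d_\sigma F_x. \tag{18}
$$

*The contribution of $4W(h)-A$.* Let $Z_x=W(hx)-W(h)$, so that $A=B-Z$. Using $\langle p',A\rangle=0$, then $A^2\le2Z^2+2B^2$ and (8),

$$
\begin{aligned}
\sum_x(p'_x-q_x)A_x\big(4W(h)-A_x\big)
&=-4W(h)\langle q,A\rangle+\langle q,A^2\rangle-\langle p',A^2\rangle\\
&\le4W(h)\langle q,Z\rangle+2\langle q,Z^2\rangle+6\tau c_0-\langle p',A^2\rangle\\
&=2\big(\langle q,W(h\cdot)^2\rangle-W(h)^2\big)+6\tau c_0-\langle p',A^2\rangle .
\end{aligned}
$$

The last term cancels the first term of (18), summed over $x$. So (17) becomes

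$$
Y_k\le2\big(\langle q,W(h\cdot)^2\rangle-W(h)^2\big)+6\tau c_0+6\sum_xd_\sigma F_x+9r_k+9g_\sigma. \tag{19}
$$

At a chance node, $W(h)=\langle q,W(h\cdot)\rangle$. By Jensen's inequality, (19) holds there too, with the last four terms equal to zero.

Apply $\mathbb S$ to (19) and sum over $k$. The five terms are bounded as follows.

1. $W$ has the same positive value $w$ at every leaf, and $W(\varnothing)=w+U(\varnothing)-J_k\ge w$ by (10). By (1), the first term contributes $2(w^2-W(\varnothing)^2)\le0$ in each stage.
2. The second contributes $6\tau KD=12\beta D$.
3. Since $d_\sigma F_x=\sum_{s=\sigma}^{T_k}d_s(\omega_{s-1}-\omega_s)$, the third contributes at most $6\mathcal C$.
4. The fourth contributes $9\mathcal E$.
5. By (3), $g_s/2\le f_s(h)-\langle q,f_s(h\cdot)\rangle+e_s$. By (1) and $f_s\ge0$, it follows that $\sum_s\mathbb S[g_s]\le2(\Gamma+\mathcal E)$. The fifth contributes at most $18(\Gamma+\mathcal E)$.

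Inserting these bounds in (16) gives $(\beta-6)\,\mathcal C\le21\beta D+27\mathcal E+18\Gamma$. Since $\beta\ge1000$,

$$
\beta\mathcal C\le22\beta D+28\mathcal E+19\Gamma. \tag{20}
$$

### B.6 Combining the steps

Substituting (20) and $X=\beta D+\mathcal E$ in (15) gives

$$
\mathcal E\le1.19\,\Gamma+0.40\,\beta D+0.46\,\mathcal E+20Kb .
$$

Hence $\mathcal E\le3\Gamma+\beta D+38Kb$. Now (13) with $k=K$, together with $J_l\le J_K+b$, yields

$$
K\big(J(q)-J_K-b\big)\le2\beta D+3\Gamma+38Kb .
$$

By (7), $U(\varnothing)=J(q)-2\beta D/K$. So

$$
U(\varnothing)-J_K\le\frac{3\Gamma}K+39b\le\frac{3(J_K-J_0)}K+40b,
$$

which is (9). ∎

## C. Stage Counts

We use the numerical fact that $1000\log(3\beta)\le0.9\beta$ for $\beta\ge2\cdot10^4\log2$.

**Proof of Corollary 4.1.** We have $2\beta\le K\le5\beta D/\varepsilon$, so $1+nK\le(2nD/\varepsilon)(3\beta)$. Thus $1000\log(1+nK)\le0.05\beta+0.9\beta$, and Theorem 3.4 applies. Its first term is at most $(2\beta D+3)/K\le3\varepsilon/4$. Its second term is at most $50D\zeta^2/\varepsilon\le\varepsilon/4$. ∎

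**Proof of Corollary 4.2.** Given the prompt, the best of $N$ rollouts has density at most $N$ with respect to one rollout. There are no further chance nodes, so its conditional next-action laws define a team $\pi$. The chain rule gives $\mathrm{KL}(\pi\Vert\pi_0)\le\log N$. Apply Corollary 4.1. ∎

**Proof of Corollary 4.3.** With exact values, the updates below a prompt depend only on its subtree. Apply Theorem 3.4 to this subtree and to any window of $K=\lceil2\beta\rceil$ stages. Its hypotheses hold because $1+nK\le(2n)(3\beta)$.

Let $J$ and $J'$ be the success probabilities before and after the window. Under the team at the start of the window, $U(h)=\log\mathbb E[e^R\mid h]$ solves the equations of B.1 with $\tau=1$. Use the corresponding team $q$ as comparator. Since $2\beta/K\le1$, the theorem and (7) give

$$
(1+3/K)(J'-J)\ge\log\big(1+(e-1)J\big)-J .
$$

The right side vanishes at $J=0$ and $J=1$, and its second derivative is at most $-(1-1/e)^2$. It is therefore at least $0.19\,J(1-J)$. Hence $J'\ge J+J(1-J)/6$, and

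$$
\frac{J'}{1-J'}\ge\frac{7-J}{6-J}\cdot\frac J{1-J}\ge\frac76\cdot\frac J{1-J}.
$$

The odds start above $p$, and odds of $1/\varepsilon$ suffice. This gives the stage count. ∎

## D. Hard Instances

**Proof of Proposition 5.1.** Take one decision with rewards $\theta=\beta D/(4K)\le1$ and $0$. Let the better action have initial probability $e^{-D}$, and let $\pi$ always choose it. Either rule multiplies this probability by at most $(1-\theta/\beta)^{-1}\le e^{2\theta/\beta}$ per stage. After $K$ stages it is at most $e^{-D/2}<1/2$, so the gap is at least $\theta/2$. ∎

**Proof of Proposition 5.2.** Put $\kappa=\min\{1/10,(1-\beta)/5\}$ in case (a), and $\kappa=\min\{1/10,\delta^2/25\}$ in case (b).

*The instance.* At each node $t=1,\dots,H$, the agent either continues to node $t+1$ or exits with reward

$$
R_t=1-\kappa-\kappa t/H .
$$

Initially it exits with probability $\kappa/H$. At node $H+1$ it chooses reward $1$ or $0$, and initially it chooses $1$ with probability $\kappa$. The team that always continues and then chooses $1$ has divergence

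$$
\log(1/\kappa)-H\log(1-\kappa/H)\le\log(1/\kappa)+1 .
$$

All internal nodes have initial value at most $2\kappa$. So exiting is initially better than continuing by at least $1-4\kappa$.

*The first update uses (R1) with $\beta\le1-5\kappa$.* In case (a) this holds by the choice of $\kappa$. In case (b), each update solves a convex program with a strictly feasible point, so it maximizes a Lagrangian. The multiplier is positive, since otherwise the losing action at node $H+1$ would get probability zero and the divergence would be infinite. Thus each update is (R1) for some $\beta>0$, and its constraint is tight.

Suppose that $\beta>1-5\kappa$ in the first update. At any node, let $u\le\kappa$ and $y\ge u$ be the old and new probabilities of the better action. By (5),

$$
(1-5\kappa)(y-u)\le y(1-y),
$$

so $y^2\le5\kappa y+u\le6\kappa$. The divergence at this node is then at most $g/\beta\le2\sqrt{6\kappa}<\delta$. As this holds at every node, the constraint is not tight, which is a contradiction.

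*The first update suppresses continuing.* At a node $t\le H$, identity (5) for the exit action gives $Q_{\rm exit}-\bar Q<\beta$. The left side is at least $(1-4\kappa)\,p'_{\rm cont}$. Hence

$$
p'_{\rm cont}\le\frac{1-5\kappa}{1-4\kappa}\le1-\kappa .
$$

*Recovery is slow.* Let $w=\lceil\kappa^{-1}\log(H/\kappa)\rceil$, so that $(1-\kappa)^w\le\kappa/H$. We claim that after stage $k\ge1$, every node $t\le H-(k-1)w$ continues with probability at most $1-\kappa$. The case $k=1$ was just shown.

Assume the claim for $k$, and let $0\le t\le H-kw$. It applies to nodes $t+1,\dots,t+w$, so the value of node $t+1$ is at most

$$
R_{t+1}+(1-\kappa)^w\le R_t,
$$

where $R_0=1-\kappa$. For $t\ge1$, exiting is thus at least as good as continuing. By (5), the next update does not raise the probability of continuing at node $t$. This proves the claim for $k+1$. Taking $t=0$ gives $J_k\le1-\kappa$ whenever $kw\le H$. Finally, $J_0\le2\kappa\le1-\kappa$. ∎
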